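\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem*{myclaim}{Claim}
\newtheorem*{mythm}{Theorem}

\begin{document}
\title{A Short Proof of the Makespan Lower Bound for the Tiled Cholesky Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tiled Cholesky factorization is a standard test case for task schedulers.
We consider it on $p$ identical processing units, without communication costs,
with flop-based task weights and $t\times t$ tiles, $t\geq 2$. Assuming
$p<2t^2/9$, Quach and Langou derived the makespan lower bound
$$\max\Bigl(\frac{t^3}{p},\ \frac{t^3-3t^2}{p}+6\sqrt{2p}-7,\ 9t-10\Bigr)$$
by counting the tasks whose critical path is below a threshold and then
optimizing the threshold. We give a short proof, valid for all
$p\leq t(t-1)/2$, that needs neither step. If $r$ GEMM updates run at the same
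time, they write to $r$ different tiles. One of them is therefore far from the
last column, and more than $9\sqrt{2r}-7$ units of time must remain. Summing
over $r$ gives the bound. For larger $p$, the optimal makespan is exactly
$9t-10$, and the formula can fail. Reasoning on tiles also shows that the ALAP
(As Late As Possible) schedule attains the makespan $9t-10$ with fewer than
$t^2/4+t/8+2$ processing units.
\end{abstract}

\section{Introduction}

Dense linear algebra libraries obtain parallelism by cutting a matrix into
tiles and scheduling the operations on these tiles as a graph of
tasks~\cite{buttari}. To judge such a schedule, one needs a lower bound on the
best possible execution time, or \textit{makespan}. We study the Cholesky
factorization with $t\times t$ tiles, $t\geq2$, on $p$ identical processing
units. Communication is free, and the duration of a task is proportional to its
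leading-order flop count. The total work is then $t^3$ and the critical path has
weight $9t-10$~\cite{bl}.

The main theorem of Quach and Langou~\cite{ql} improves on the two resulting
bounds. It says that every schedule has makespan at least
\begin{equation}
\label{eq:ql}
\max\Bigl(\frac{t^3}{p},\ \frac{t^3-3t^2}{p}+6\sqrt{2p}-7,\ 9t-10\Bigr).
\end{equation}
Their derivation assumes $p<2t^2/9$. The statement of their theorem does not
repeat this assumption, but some restriction is necessary:
the bound~(\ref{eq:ql}) is false for $p=t^2$. We prove it on the larger range
$p\leq t(t-1)/2$, and we show that the optimal makespan is $9t-10$ beyond that
range. This covers every pair $(t,p)$ with $t\geq 2$ for which the bound is true.

The proof in~\cite{ql} splits the tasks at a critical path threshold $K$, in the
manner of Hu's level bound~\cite{hu}. It counts the update tasks on one side of
the threshold by a sum over index triples with rounded limits, reduces this
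count to a cubic polynomial in $K$, and optimizes $K$ in the range where the
polynomial applies. Beaumont, Langou, Quach and Shilova~\cite{blqs} later
treated general task weights, which we do not consider. They also start from a
detailed count of the tasks of each type that run together in the ALAP schedule.
An earlier bound derived from that schedule is in Bouwmeester's
thesis~\cite[Ch.~4]{bouwmeester}.

Our proof of the lower bound has no threshold to optimize, no count of tasks by
critical path, and no reference to the ALAP schedule. It consists of one path in
the task graph, the pigeonhole principle on the tiles, and one sum. It also
explains the term $6\sqrt{2p}$, which is the mean value of $9\sqrt{2x}$ on
$[0,p]$.

The ingredients have precedents. The path is the one used in~\cite{bl,ql}, and
we construct it again below. The sum is a form of a classical bound for jobs
with tails on $p$ machines, which adds the $p$ smallest tails to the total work;
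see Carlier~\cite{carlier}. Applied to individual tasks, that bound is too weak
here, because many tasks with short tails belong to the same tile and cannot run
together. Our contribution is to apply the idea to the tiles.

Section~\ref{sec:model} describes the task graph. In Section~\ref{sec:alap}, we
use the tiles to give a short proof of the other theorem of~\cite{ql}, on the
number of processing units used by the ALAP schedule. Section~\ref{sec:lower}
proves the lower bound and depends only on Section~\ref{sec:model}.
Section~\ref{sec:range} examines the range and the lower-order terms of the bound.

\section{Setting, Definitions, Assumptions}
\label{sec:model}

The factorization $A=LL^T$ overwrites the tiles $(i,j)$, $1\leq j\leq i\leq t$,
of a symmetric positive definite matrix. Throughout, $t\geq2$ and $p\geq1$ are
integers. Tile $(i,j)$ lies in \textit{column} $j$, so column $j$ has one
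diagonal tile and $t-j$ off-diagonal tiles. Table~\ref{tab:tasks} lists the
tasks, with the notation and the weights of~\cite{ql}.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{The tasks (all indices are between $1$ and $t$)}
\label{tab:tasks}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Kernel & Task & Writes to tile & Weight\\
\hline
POTRF & $C_j$ & $(j,j)$ & 1\\
\hline
TRSM & $T_{i,j}$, $j<i$ & $(i,j)$ & 3\\
\hline
SYRK & $S_{j,k}$, $k<j$ & $(j,j)$ & 3\\
\hline
GEMM & $G_{i,j,k}$, $k<j<i$ & $(i,j)$ & 6\\
\hline
\end{tabular}
\end{table}

We sort the dependencies into two groups. First, the tasks that write to a given
tile form a chain:
\begin{equation}
\label{eq:chains}
\begin{gathered}
G_{i,j,1}\to\cdots\to G_{i,j,j-1}\to T_{i,j},\\
S_{j,1}\to\cdots\to S_{j,j-1}\to C_j.
\end{gathered}
\end{equation}
Second, a task waits for the other tiles that it reads:
\begin{equation}
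\label{eq:cross}
\begin{gathered}
C_k\to T_{i,k},\qquad T_{j,k}\to S_{j,k},\\
T_{i,k}\to G_{i,j,k},\qquad T_{j,k}\to G_{i,j,k}.
\end{gathered}
\end{equation}

A \textit{schedule on $p$ processing units} gives each task a time interval
$[s,s+w)$, where $s\geq0$ and $w$ is the weight of the task. No task starts
before its predecessors end, and at most $p$ tasks run at any instant. The
makespan $\tau$ is the time at which the last task ends. The weight of a path is
the sum of the weights of its tasks.

\begin{myclaim}[Paths]
Every task $T_{i,j}$ starts a path of weight $9(t-j)-2$.
\end{myclaim}

\begin{proof}
For $j=t-1$, take $T_{t,t-1}\to S_{t,t-1}\to C_t$, of weight $7$. For $j<t-1$,
let $i'=\max(i,j+2)$. Then $T_{i,j}\to G_{i',j+1,j}\to T_{i',j+1}$ adds $9$ to
the path from $T_{i',j+1}$, and we conclude by downward induction on $j$.
\end{proof}

The GEMMs have total weight $6\binom t3=t^3-3t^2+2t$, and the other tasks have
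total weight $t+6\binom t2=3t^2-2t$. Placing $C_1$ before the path from
$T_{2,1}$ gives a path of weight $9t-10$. Hence every schedule satisfies
\begin{equation}
\label{eq:naive}
\tau\geq t^3/p\qquad\text{and}\qquad\tau\geq 9t-10.
\end{equation}

\section{The ALAP schedule, tile by tile}
\label{sec:alap}

In this section, we write down the ALAP schedule and bound the number of tasks
that it runs at once. Execute the chain~(\ref{eq:chains}) of each tile without
pause, during the interval given in Table~\ref{tab:alap}. The length of each
interval is the weight of the corresponding chain, and the makespan is $9t-10$.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{The ALAP schedule}
\label{tab:alap}
\centering
\begin{tabular}{|c|c|}
\hline
Tile & Busy interval\\
\hline
$(i,j)$, $j<i$ & $[3j-2,\ 9j-5)$\\
\hline
$(j,j)$, $j<t$ & $[6j-6,\ 9j-8)$\\
\hline
$(t,t)$ & $[6t-8,\ 9t-10)$\\
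\hline
\end{tabular}
\end{table}

Let us check the dependencies~(\ref{eq:cross}). The TRSMs of column $k$ start at
time $9k-8$, when $C_k$ ends, and they end at time $9k-5$. For $j>k$, the task
$G_{i,j,k}$ starts at $3j+6k-8\geq 9k-5$, and $S_{j,k}$ starts no earlier than
$6j+3k-11\geq 9k-5$. So the schedule is valid. The start time is exactly $9k-5$
for $G_{i,k+1,k}$, and also for $S_{t,k}$ when $k=t-1$. Thus every task other
than $C_t$ ends just as one of its successors starts. No task can be delayed
without delaying $C_t$, so this is the ALAP schedule.

Now fix a time $x\in[0,9t-10)$ and let $h$ be the number of tasks running at
that time, which is the number of busy tiles. Let $b$ be the integer with
$9b-5\leq x<9b+4$, so that $0\leq b<t$. By Table~\ref{tab:alap}, the columns
$j\leq b$ are finished. A busy off-diagonal tile has $3j-2<9b+4$, that is,
$j\leq3b+1$. A busy diagonal tile has $6j-8<9b+4$, that is, $j-b<b/2+2$.

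Suppose that $3b+1\leq t$, and put $n=2b+1$. Then
\begin{align*}
h&<\sum_{j=b+1}^{3b+1}(t-j)+\frac b2+2
 =n\Bigl(t+\frac14-n\Bigr)+\frac74\\
 &\leq\frac14\Bigl(t+\frac14\Bigr)^2+\frac74<\frac{t^2}4+\frac t8+2.
\end{align*}
Otherwise $t-b\leq 2t/3$, and we count all the tiles of the columns $j>b$:
$$h\leq\binom{t-b+1}{2}\leq\frac{2t^2}9+\frac t3<\frac{t^2}4+\frac t8+2.$$
The two sides of the last inequality differ by $(t/6-5/8)^2+103/64$.

We also have $h\leq t(t-1)/2$. Indeed, before time $4$ the schedule runs only
$C_1$ and then the $t-1$ TRSMs of column $1$, and afterwards only $t(t-1)/2$
tiles remain. We have proved the following.

\begin{mythm}[Processing units of the ALAP schedule]
For $t\geq2$, the ALAP schedule has makespan $9t-10$. It uses fewer than
$t^2/4+t/8+2$ processing units, and never more than $t(t-1)/2$.
\end{mythm}

This implies the bound $0.25t^2+0.16t+3$ of~\cite{ql}.

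\section{Lower bound}
\label{sec:lower}

Consider any schedule on $p$ processing units, with makespan $\tau$. For an
integer $r\geq1$, let $L_r$ be the total time during which at least $r$ GEMMs
are running.

\begin{myclaim}[Simultaneous GEMMs]
If $r\leq t(t-1)/2$, then
$$L_r<\tau+\tfrac{13}2-9\sqrt{2r}.$$
\end{myclaim}

\begin{proof}
Let $m$ be the least positive integer with $m(m+1)/2\geq r$. Then $m\leq t-1$
and $m+\frac12>\sqrt{2r}$.

By~(\ref{eq:chains}), $r$ GEMMs that run together write to $r$ different
off-diagonal tiles. The last $m$ columns contain only $m(m-1)/2<r$ such tiles,
so one of these GEMMs is a $G_{i,j,k}$ with $t-j\geq m$. It precedes $T_{i,j}$,
which starts a path of weight at least $9m-2$. Hence $r$ GEMMs can run together
only before time $\tau-(9m-2)$. This time is positive by~(\ref{eq:naive}), so
$$L_r\leq\tau+2-9m<\tau+\tfrac{13}2-9\sqrt{2r}.$$
This is the claimed inequality.
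\end{proof}

An instant at which exactly $g$ GEMMs run is counted in $L_1,\dots,L_g$, and
$g\leq p$. Therefore $L_1+\dots+L_p$ is the total weight of the GEMMs. For
$p\leq t(t-1)/2$, we sum the claim over $r$ and use
$\sum_{r=1}^p\sqrt{2r}\geq\int_0^p\sqrt{2x}\,dx=\frac23p\sqrt{2p}$ to get
$$t^3-3t^2+2t=\sum_{r=1}^pL_r<p\Bigl(\tau+\frac{13}2-6\sqrt{2p}\Bigr).$$
Dividing by $p$ and recalling~(\ref{eq:naive}) completes the proof of the main
theorem.

\begin{mythm}[Makespan lower bound]
Let $t\geq2$ and $1\leq p\leq t(t-1)/2$. The makespan $\tau$ of every schedule
of the $t\times t$ tiled Cholesky factorization on $p$ processing units satisfies
\begin{equation}
\label{eq:main}
\tau>\frac{t^3-3t^2+2t}{p}+6\sqrt{2p}-\frac{13}2,
\end{equation}
and consequently
$$\tau\geq\max\Bigl(\frac{t^3}{p},\ \frac{t^3}{p}-3\frac{t^2}{p}+6\sqrt{2p}-7,\ 9t-10\Bigr).$$
\end{mythm}

We recover the asymptotic consequence drawn in~\cite{ql}. For
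$p=\lfloor0.185t^2\rfloor$, the right-hand side of~(\ref{eq:main}) is
$ct+\mathcal O(1)$, with $c=1/0.185+6\sqrt{0.37}>9.05$. So, for all sufficiently
large $t$, no schedule on at most $0.185t^2$ processing units has makespan
$9t-10$.

\section{Analysis of the range and the lower-order terms of the bound}
\label{sec:range}

Does the hypothesis $p\leq t(t-1)/2$ lose anything? It contains the range
$p<2t^2/9$ of~\cite{ql}, because $2t^2/9\leq t(t-1)/2$ for $t\geq2$. For
$p>t(t-1)/2$, Section~\ref{sec:alap} and~(\ref{eq:naive}) show that the optimal
makespan is exactly $9t-10$. For these $p$, either the middle term
of~(\ref{eq:ql}) is at most $9t-10$, and the bound follows
from~(\ref{eq:naive}), or it is larger, and the bound is false. The second case
occurs at $p=t^2$, where the middle term is $(1+6\sqrt2)t-10$.

The words ``greater than'' in~\cite{ql} must be read as ``at least'' for the two
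outer terms, since $t^3/p$ is attained for $p=1$ and $9t-10$ is attained by the
ALAP schedule. For the middle term, (\ref{eq:main}) gives the strict inequality.

Finally, the term $-3t^2/p$ arises only because we counted GEMMs alone. Let
$L'_r$ be the time during which at least $r$ tasks of any type run, where
$r\leq t(t+1)/2$. Define $m$ as before, so that now $m\leq t$. The last $m-1$
columns contain $m(m-1)/2<r$ tiles in all. Hence, among $r$ simultaneous tasks,
one writes to a column $j$ with $t-j\geq m-1$. This task ends by time
$\tau-9(t-j)+5$: this is trivial for $j=t$, and for $j<t$ the task equals or
precedes a TRSM of column $j$, to which the claim on paths applies. As
$\tau+14-9m>0$, we obtain
$$L'_r\leq\tau+14-9m<\tau+\tfrac{37}2-9\sqrt{2r}.$$
Since $L'_1+\dots+L'_p=t^3$, the same sum gives
$$\tau>\frac{t^3}p+6\sqrt{2p}-\frac{37}2\qquad\text{for } p\leq\frac{t(t+1)}2.$$
This exceeds the middle term of~(\ref{eq:ql}) whenever $p<6t^2/23$, and so on
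the whole range $p<2t^2/9$.

\section{Conclusion}

The lower bound of Quach and Langou follows, for $p\leq t(t-1)/2$, from two
properties of the task graph. A tile occupies at most one processing unit at a
time, and each remaining column adds $9$ units of time to a path. The first
property also reduces the analysis of the ALAP schedule to a count of intervals.

We have not closed the gap left open in~\cite{ql}. For large $t$, our results
place the least number of processing units needed to reach the critical path
between $0.185t^2$ and $t^2/4+t/8+2$.

\end{document}
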